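# HOW MANY TIMES DOES THE SEPARATING HYPERPLANE ROTATE ON A BASE POLYTOPE?

Claude

*Autonomous unpublished manuscript*

**Abstract** The dual algorithm of Fujishige and Zhan finds the minimum-norm point of a polytope by rotating a separating hyperplane. We show that on base polytopes of submodular functions on $n\ge3$ elements the largest possible number of rotations is exactly $2^n-2$. The upper bound comes from a non-revisiting property: the normal vector never regains a level set that it has lost. For integer-valued functions this property also gives a pseudo-polynomial bound on the number of major cycles. The point of a matroid base polytope nearest to the origin is found in $O(n^2)$ rotations from any initial hyperplane. In contrast, finding the point nearest to a given rational point can take $2^{\Omega(n)}$ rotations, with a suitable initial hyperplane and data of polynomial length.

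## 1. Introduction

S. Fujishige and P. Zhan [7] introduced a dual counterpart of P. Wolfe's algorithm [14] for the minimum-norm point in a polytope. Among the sources of the problem they list submodular function minimization, where the polytope is

$$\mathrm B(f)=\{x\in\mathbf R^E \mid x(S)\le f(S)\ (S\subseteq E),\ x(E)=f(E)\}. \tag{1.1}$$

Here $|E|=n\ge2$, $f$ is submodular, $f(\emptyset)=0$, and $x(S)=\sum_{e\in S}x_e$.

The dual algorithm differs from Wolfe's in carrying a hyperplane, and its lower bound improves only when this hyperplane rotates. We ask how many rotations can occur on $\mathrm B(f)$, and obtain the following answers.

1. There are at most as many rotations as distinct pairs $(|S|,f(S))$ with $\emptyset\ne S\ne E$ (Theorem 3.2). This is at most $2^n-2$, although $\mathrm B(f)$ may have $n!$ vertices.
2. The number $2^n-2$ is attained for every $n\ge3$ (Theorem 4.2).
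3. For a matroid the first bound is less than $n^2/4+n$. After a rational translation of a transversal matroid polytope there can be $2^{n/12-1}$ rotations, for infinitely many $n$ (Theorem 5.2).

Wolfe's algorithm has been studied closely. D. Chakrabarty, P. Jain and P. Kothari [3] proved a pseudo-polynomial bound for submodular function minimization, and S. Lacoste-Julien and M. Jaggi [9] proved linear convergence. Exponential examples on general polytopes are due to J. A. De Loera, J. Haddock and L. Rademacher [4] and, for Wolfe's own insertion rule, to Y. Disser and N. Mosis [5]. These results do not count rotations, since Wolfe's algorithm is a case of the dual one in which no rotation occurs [7, Section 4].

The normal of the hyperplane turns out to follow a polyhedral gradient flow. Such flows have finitely many linear pieces [2]. The closest work is that of C. Kirisits, O. Scherzer and E. Setterqvist [8], who treat cut functions, and of G. P. Langlois, A. Onwunta and J. Darbon [10], who treat linear and quadratic programs. Their finiteness arguments count faces or active sets, and $\mathrm B(f)$ can have more than $n!$ faces. For general linear programs the related gravitational method can take exponentially many steps [12]. We know of no earlier bound on the number of rotations beyond such counts.

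Section 2 describes the flow and Section 3 proves the upper bounds. Sections 4 and 5 give the two constructions.

## 2. The Trajectory of the Dual Algorithm

Let $\Pi$ be a polytope, given by its vertices, and let $\mathrm F(u)$ be the face on which $u^\top x$ is minimized. A *corral* is an affinely independent set of vertices such that the minimum-norm point of its affine hull lies in the relative interior of its convex hull. In this notation the algorithm of [7] reads as follows.

**Input:** A vector $C\ne0$ and a vertex $X\in\mathrm F(C)$ with $C^\top X\ge0$. Initially $Q=\{X\}$.

**Step 1:** Stop if $X\in\mathrm F(X)$. Otherwise take the largest $\lambda\in[0,1)$ with $X\in\mathrm F((1-\lambda)C+\lambda X)$ and replace $C$ by $(1-\lambda)C+\lambda X$. Add to $Q$ a vertex $p$ of $\mathrm F(C)$ minimizing $X^\top p$.

**Step 2:** Move $X$ toward the minimum-norm point of the affine hull of $Q$, as far as the convex hull of $Q$ permits, and discard the vertices of weight zero. Repeat until $Q$ is a corral and $X$ is its minimum-norm point. Return to Step 1.

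One pass through both steps is a *major cycle*, and it is a *rotation* if $\lambda>0$. Every major cycle strictly decreases $\|X\|$, and the algorithm is finite [7, Lemma 3.2 and Theorem 3.3].

By a *trajectory* for $\Pi$ we mean a continuous piecewise linear curve $u(t)$ satisfying

$$u'(t)\in\mathrm F(u(t)) \tag{2.1}$$

except at its *breakpoints*, the times at which $u'$ changes.

**Lemma 2.1:** *Every run determines a trajectory on $[0,\infty)$ that starts at the initial vector $C$ and has as many breakpoints as the run has rotations. If $u$ and $\tilde u$ are trajectories for $\Pi$ and $\Pi+w$, then*

$$\|u(t)-\tilde u(t)\|\le\|u(0)-\tilde u(0)\|+t\|w\|. \tag{2.2}$$

*In particular, a trajectory is determined by its starting point.*

(Proof) Maintain a positive multiple $u$ of $C$. A rotation replaces $u$ by $u+sX$ for some $s>0$, and $X\in\mathrm F(u+tX)$ for $0\le t\le s$. Traverse this segment with velocity $X$. At termination $X\in\mathrm F(u)\cap\mathrm F(X)$, so we may append the ray $u+tX$. Successive velocities have decreasing norms, and hence each rotation ends in a breakpoint.

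The rest is the usual monotonicity argument [1]. Since $u'\in\mathrm F(u)$ and $\tilde u'-w\in\mathrm F(\tilde u)$, we have $(u-\tilde u)^\top(u'-\tilde u'+w)\le0$. Integration gives (2.2). □

When $C^\top X<0$, the algorithm is run on $\Pi\times\{1\}$ with normal $(C,-C^\top X)$ [7, Section 4]. The first $n$ coordinates still satisfy (2.1), and the last has constant velocity. Our upper bounds on rotations therefore hold for every initial normal.

## 3. Upper Bounds on Base Polytopes

Let $\Pi=\mathrm B(f)$. We call a nonempty proper subset $S$ of $E$ a *level set* of $u$ if $u_e<u_{e'}$ for all $e\in S$ and $e'\notin S$. The greedy theorem (see [6]) states that, for $x\in\mathrm B(f)$,

$$x\in\mathrm F(u)\iff x(S)=f(S)\text{ for every level set }S\text{ of }u. \tag{3.1}$$

The maximal sets on which $u$ is constant are its *classes*.

Fix a trajectory, and let $\sigma_k(t)$ be the sum of the $k$ smallest components of $u(t)$. By (3.1),

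$$\sigma_{|S|}'(t)=f(S)\quad\text{while }S\text{ is a level set of }u(t). \tag{3.2}$$

We say that $S$ is *lost* at $t_0>0$ if it is a level set just before $t_0$ but not at $t_0$. The next lemma is the analogue of a familiar fact about particles on a line: a collision cannot increase the momentum of the $k$ leftmost particles.

**Lemma 3.1:** *Each $\sigma_k$ is concave. If $S$ is lost at $t_0$, then $\sigma_{|S|}'(t_0+)<f(S)$. At every breakpoint some set is lost.*

(Proof) Let $x^-$ and $x^+$ be the velocities just before and just after $t_0$. Both belong to $\mathrm F(u(t_0))$ by continuity. Let $K$ be a class of $u(t_0)$ and $A$ the union of the classes below it. By (3.1), $x^\pm(A)=f(A)$, and both vectors have the same mean $\theta=(f(A\cup K)-f(A))/|K|$ on $K$.

Let $k=|A|+j$ with $0\le j\le|K|$. Just before $t_0$, the lowest $j$ elements of $K$ are those with the largest components of $x^-$. Just after $t_0$, they are those with the smallest components of $x^+$. Therefore

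$$\sigma_k'(t_0+)\le f(A)+j\theta\le\sigma_k'(t_0-), \tag{3.3}$$

which proves concavity.

The sets lost at $t_0$ are exactly the sets $A\cup\{e\in K\mid x^-_e>\alpha\}$ that lie strictly between $A$ and $A\cup K$, for some class $K$ and some number $\alpha$. For such a set the second inequality of (3.3) is strict. Together with (3.2) this gives the second assertion.

Suppose that no set is lost. Then $x^-$ is constant on each class, so $(x^-)^\top(x^+-x^-)=0$. For small $s>0$ we have $x^+\in\mathrm F(u(t_0)+sx^+)$. Since $u(t_0)^\top(x^+-x^-)=0$, this implies $(x^+)^\top(x^+-x^-)\le0$. Hence $x^+=x^-$. □

**Theorem 3.2:** *On $\mathrm B(f)$, a lost set never becomes a level set again. The number of rotations is at most the number of distinct pairs $(|S|,f(S))$ with $\emptyset\ne S\ne E$.*

(Proof) After $S$ is lost, Lemma 3.1 gives $\sigma_{|S|}'<f(S)$ forever. By (3.2), every later level set $T$ of the same cardinality has $f(T)<f(S)$. Choosing one lost set at each breakpoint thus produces distinct pairs. □

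Call $f$ *strictly submodular* if all the second differences

$$f(S+i)+f(S+j)-f(S)-f(S+i+j)\qquad(i\ne j,\ \ i,j\notin S)$$

are positive. In this case the equations $x(S)=f(S)$ define the $2^n-2$ facets of $\mathrm B(f)$. The theorem then says that once the contact face $\mathrm F(C)$ ceases to lie in a facet, it never lies in that facet again.

In a matroid of rank $r$, every set has rank between $0$ and $r$ and nullity between $0$ and $n-r$. Hence there are at most $(r+1)(n-r+1)-2<n^2/4+n$ rotations.

Fujishige and Zhan suggested using their algorithm for sensitivity analysis. The following bound supports this suggestion.

**Corollary 3.3:** *Let $f$ and $g$ be submodular, with $f$ integer-valued and $|f(S)-g(S)|\le\Delta$ for all $S$. If the initial normal is the minimum-norm point $y\ne0$ of $\mathrm B(g)$, then the algorithm makes at most $(2\Delta+1)(n-1)$ rotations on $\mathrm B(f)$.*

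(Proof) Since $y$ minimizes $y^\top x$ on $\mathrm B(g)$, its level sets $A$ satisfy $y(A)=g(A)$. The first inequality of (3.3) holds at $t_0=0$ too. Its right side is a convex combination of $f(A)$ and $f(A\cup K)$, and the same combination of $y(A)$ and $y(A\cup K)$ is $\sigma_k(0)$. So every lost set $S$ of size $k$ has

$$f(S)\le\sigma_k'(0+)\le\sigma_k(0)+\Delta.$$

Also $f(S)\ge y(S)-\Delta\ge\sigma_k(0)-\Delta$. This leaves at most $2\Delta+1$ values for each $k$. □

Between rotations the algorithm is Wolfe's algorithm on a fixed face. We bound these cycles by an argument in the spirit of [3], [9] and [11].

**Corollary 3.4:** *If $f$ is integer-valued and $|f(S)|\le M$ for all $S$, where $M\ge1$, then the number of major cycles is $O(n^7M^3\log(nM))$.*

(Proof) There are $O(nM)$ rotations. Consider consecutive cycles with $\lambda=0$. Their common face $\mathrm F(C)$ is $\mathrm B(g)$ for an integer-valued submodular $g$ (see [6]). Let $\hat x$ be its minimum-norm point. Suppose that one of these cycles starts with $(Q,x)$, inserts $p$ and ends at $y$. Put $\gamma=\|x\|^2-x^\top p>0$ and $D=\|x\|^2-\|y\|^2$.

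Let $S_j$ be the level sets of $x$, and $\delta_j$ the corresponding gaps between consecutive values of $x$. Each $q\in Q$ has $x^\top q=\|x\|^2$, so (3.1) gives

$$\sum_j\delta_j\,(g(S_j)-q(S_j))=\gamma .$$

By integrality, $\delta_j>\gamma$ forces $q(S_j)=g(S_j)$ for all $q\in Q$, and hence $x(S_j)=g(S_j)$. Thus $x$ minimizes over $\mathrm B(g)$ the linear function given by $\tilde x=x+\sum_{\delta_j\le\gamma}\delta_j\chi_{S_j}$, where $\chi_S$ is the characteristic vector of $S$. It follows that

$$\|x\|^2-\|\hat x\|^2\le2(x-\tilde x)^\top(x-\hat x)-\|x-\hat x\|^2\le\|x-\tilde x\|^2\le n^3\gamma^2. \tag{3.4}$$

Step 2 moves along at most $n$ segments, and the squared length of each is at most the decrease of $\|X\|^2$ along it. Hence $\|x-y\|^2\le nD$. The vertex $p$ stays in the corral, since otherwise $y$ would lie in the affine hull of $Q$ and have norm at least $\|x\|$. So $y^\top p=\|y\|^2$. All points of $\mathrm B(f)$ have norm at most $R=2M\sqrt n$, and we obtain

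$$\gamma=D+(y-x)^\top p\le2R\sqrt{nD}. \tag{3.5}$$

By (3.4) and (3.5), each cycle removes at least the fraction $1/(16n^5M^2)$ of $\|x\|^2-\|\hat x\|^2$.

The weights of $x$ solve a nonsingular integer linear system of order at most $n+1$ with entries bounded by $R^2$. By Cramer's rule $\gamma\ge(nM)^{-O(n)}$, and by (3.5) a bound of the same form holds for $D$. So there are $O(n^6M^2\log(nM))$ consecutive cycles without a rotation. □

## 4. Runs with $2^n-2$ Rotations

To attain the bound we must lose every set, one at a time. We imitate J. Venn's construction of his diagrams [13], in which each new curve follows the preceding one. Here an element will be split into two elements that travel together and cross repeatedly.

For the induction we give each element a mass $m_e>0$ and regard $u_e$ as its position on a vertical line. For disjoint sets $A$ and $K\ne\emptyset$, put

$$v(A,K)=\frac{f(A\cup K)-f(A)}{m(K)}.$$

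A *state* is an ordered partition of $E$ into classes, listed from the bottom. A class $K$, with the set $A$ below it, is *stable* if $v(A,T)>v(A,K)$ for all nonempty proper $T\subset K$.

A *simple motion* is a continuous curve $u(t)$ that starts with distinct components, passes through finitely many states, and ends in the state $(E)$, subject to two rules.

- In each state all classes are stable, and each class $K$ moves with velocity $v(A,K)$.
- At each change of state, called an *event*, exactly two classes meet. Either they are singletons and *cross*, or they *merge*.

Suppose that all masses are 1, and let $x$ be the velocity in a state with classes $K_j$ and lower sets $A_j$. Stability and submodularity give

$$x(S)\le\sum_j\bigl(f(A_j\cup(S\cap K_j))-f(A_j)\bigr)\le f(S),$$

with equality for level sets and for $E$. So a simple motion is then a trajectory. If $f$ is strictly submodular, every event changes the velocity and is a breakpoint.

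An element $z$ has *type $c$* in a simple motion if the following conditions hold.

- It takes part in exactly $c$ crossings.
- The sets $A_0,\dots,A_c$ lying below it in the $c+1$ resulting *stages* are distinct.
- The last stage ends when $z$ merges with a singleton $y$ below it, and

$$v(A,z)>v(A,y),\qquad\text{where }A=A_c-y. \tag{4.1}$$

**Lemma 4.1:** *Suppose that a strictly submodular $f$ has a simple motion with $N$ events in which $z$ has type $c$. Replace $z$ by elements $a,b$ with any positive masses such that $m_a+m_b=m_z$. Then some strictly submodular function on the new set has a simple motion with $N+2c+2$ events in which $b$ has type $2c+1$.*

(Proof) For $A\subseteq E-z$ and $J\subseteq\{a,b\}$ define

$$\tilde f(A\cup J)=(1-\theta)f(A)+\theta f(A+z)+g(A\cup J),\qquad\theta=m(J)/m_z. \tag{4.2}$$

To specify $g$, name the new elements $\{\ell_j,h_j\}=\{a,b\}$ for $j=0,\dots,c$, so that $\ell_{j+1}=h_j$ and $h_c=b$. For small $\delta>0$, let $g(A_j+h_j)=-\delta^2$. Let $g=\delta$ on all other sets with $|J|=1$, and $g=0$ when $|J|\ne1$. Since the $A_j$ are distinct, $g(A_j+\ell_j)=\delta$.

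The second differences of $\tilde f$ for the pair $a,b$ are at least $\delta-\delta^2$. Up to $O(\delta)$, every other second difference is a convex combination or a positive multiple of second differences of $f$. Hence $\tilde f$ is strictly submodular for small $\delta$.

A *copy* of an old state is obtained by replacing $z$ with $a,b$. They are adjacent singletons if $z$ is a singleton, and otherwise both belong to the class of $z$.

All classes of a copy are stable. To see this, let $s(T)=f(A\cup T)-f(A)-m(T)v(A,K)$ be the old slack in a class $K$. The only new slacks belong to sets $T+a$ and $T+b$, where $z\in K$, $|K|\ge2$ and $T\subseteq K-z$. They equal $(1-\theta)s(T)+\theta s(T+z)+O(\delta)$. This is positive, because $T=\emptyset$ and $T+z=K$ cannot both hold.

The velocities in a copy are the old ones, except that those of singletons $a,b$ differ from that of $z$ by $O(\delta)$. In stage $j$, if $e$ is the lower of $a,b$, the distance between them has derivative

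$$-(1/m_a+1/m_b)\,g(A_j+e). \tag{4.3}$$

Start $\ell_0$ at $u_z(0)$, $h_0$ at $u_z(0)+\delta^2$, and the other elements at their old positions. We show by induction over the old events that the new motion passes through copies of the old states, that its times and positions tend to the old ones as $\delta\to0$, and that $a,b$ stay within distance $O(\delta^2)$.

In each old state other than $(E)$, exactly one gap is the first to close, and it closes at a positive speed. A gap that starts from zero opens at a positive speed. Both facts survive small perturbations. So, apart from meetings of $a$ with $b$, the next meeting in a copy corresponds to the old one. An event in which $z$ does not take part as a singleton is therefore simply repeated. Three situations remain.

*(i) Stage $j$ begins.* The lower element is $\ell_j$. By (4.3), $a$ and $b$ meet within time $O(\delta)$, before any other meeting. They cross and then separate at a positive speed of order $\delta^2$. At the end of the stage $h_j$ is the lower element, and their distance is positive and $O(\delta^2)$.

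*(ii) The element $z$ crosses an element $i$.* In the old crossing, strict submodularity makes the overtaking element slow down and the other speed up, and the former is still the faster afterwards. So both velocities of the former exceed both velocities of the latter.

By (4.2), wherever $i$ stands relative to $a,b$, its velocity is within $O(\delta)$ of a convex combination of its two old velocities. Each of $a,b$ has velocity within $O(\delta)$ of one of the two old velocities of $z$. Hence $i$ crosses the two in succession, within time $O(\delta^2)$. Their order is unchanged, and their distance remains positive and $O(\delta^2)$.

*(iii) The element $z$ merges with $y$.* Now $y$ first meets $h_c=b$. Up to $O(\delta)$, the class $\{y,b\}$ has velocity

$$\frac{m_y\,v(A,y)+m_b\,v(A+y,z)}{m_y+m_b}.$$

This is strictly greater than $v(A+y,z)$ and strictly less than $v(A,y)$. By (4.1) the class is stable, so $y$ and $b$ merge. The class is faster than $a$, catches it within time $O(\delta^2)$, and merges with it. The resulting state is the copy of the old one.

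The three situations add $c+1$, $c$ and $1$ events, respectively. The element $b$ crosses $2c+1$ times, and the sets below it are the distinct sets $A_j$ and $A_j+a$. It then merges with $y$. Inequality (4.1) holds for $b$, since the new value of $v(A,b)$ is $v(A,z)+O(\delta)$. □

**Theorem 4.2:** *For every $n\ge3$, the maximum number of rotations, over all base polytopes on $n$ elements and all initial separating supporting-hyperplanes, is $2^n-2$.*

(Proof) The upper bound is Theorem 3.2. For the lower bound take three elements $z,w,y$ with masses $m=n-2$, $1$, $1$. Put $\kappa=m+2$ and

$$f(zy)=1,\quad f(y)=\kappa,\quad f(wy)=\kappa^2,\quad f(w)=\kappa^3,\quad f(z)=f(zw)=\kappa^4,\quad f(zwy)=0 .$$

All six second differences are positive. Start in the order $z,w,y$, with $z$ and $w$ so close that they meet first. The motion is shown in Table 4.1. In each of the next five states exactly one gap closes, and both merged classes are stable.

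**Table 4.1**

| state | velocities of the classes |
|---|---|
| $z,\ w,\ y$ | $\kappa^4/m,\quad 0,\quad -\kappa^4$ |
| $w,\ z,\ y$ | $\kappa^3,\quad \kappa^3(m+1)/m,\quad -\kappa^4$ |
| $w,\ y,\ z$ | $\kappa^3,\quad \kappa^2-\kappa^3,\quad -\kappa^2/m$ |
| $y,\ w,\ z$ | $\kappa,\quad \kappa^2-\kappa,\quad -\kappa^2/m$ |
| $y,\ z,\ w$ | $\kappa,\quad -(m+1)/m,\quad -1$ |
| $\{y,z\},\ w$ | $1/(m+1),\quad -1$ |
| $\{y,z,w\}$ | $0$ |

There are six events. The sets below $z$ are $\emptyset,\{w\},\{w,y\},\{y\}$, and (4.1) reads $\kappa^4/m>\kappa$. So $z$ has type 3.

Apply Lemma 4.1 $n-3$ times, each time with $m_a=1$ and with $b$ as the next $z$. With $k$ elements we have $N=2^k-2$ and $c=2^{k-1}-1$. At $k=n$ all masses are 1, and we obtain a trajectory with $2^n-2$ breakpoints.

Finally, add $\beta|S|$ to $f(S)$ and $\beta(1+t)$ to every component of $u(t)$. This preserves (2.1). For large $\beta$, both $\mathrm B(f)$ and $u(0)$ lie in the positive orthant, so the initial hyperplane separates. Lemma 2.1 completes the proof. □

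In these runs every nonempty proper set is a level set during exactly one time interval. Thus the graphs of the $n$ functions $u_e(t)$ cut the half-plane as a Venn diagram does: for each $S$, the points lying above the graphs in $S$ and below all the others form one nonempty connected region.

## 5. Projection onto Matroid Polytopes

We have not bounded the length of the numbers in Section 4. We now give an exponential example with short data, on a translate of a matroid base polytope.

Let $G$ be a graph with a *rate* $\rho_i>0$ at each node. A *$G$-motion* is a continuous piecewise linear curve $v(t)$, with one component for each node, such that

$$v_i'=-\rho_i+\sum_{j:\ ij\in G}\mu_{ij}, \tag{5.1}$$

where the multipliers $\mu_{ij}=\mu_{ji}$ depend on time and every edge $ij$ satisfies

$$v_i+v_j\ge0,\qquad\mu_{ij}\ge0,\qquad\mu_{ij}(v_i+v_j)=0. \tag{5.2}$$

So every node falls freely unless a neighbor pushes it up. Two $G$-motions satisfy (2.2), with $w$ the difference of their rate vectors, because $(\mu_{ij}-\tilde\mu_{ij})(v_i+v_j-\tilde v_i-\tilde v_j)\le0$ for each edge.

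Our graph has levels $k=0,1,2,\dots$. Each level has six nodes $a_i,b_i,c_i$ $(i=1,2)$ and the edges $a_ib_i$ and $a_ic_i$. Both $a$-nodes of level $k+1$ are joined to all nodes of level $k$. Put

$$h_k=10^{4k},\qquad\tau_k=6\cdot2^k,\qquad\omega_k=h_k/\tau_k,$$

so that $\omega_{k+1}=5000\,\omega_k$.

In level $k$ let $s_1=\tau_k/3$ and $s_2=5\tau_k/6$. Give $a_i$ the rate $\alpha_i$, and give $b_i,c_i$ the rate $\beta_i$, where

$$\alpha_i=\frac{h_k+\xi_ih_{k-1}}{s_i},\qquad\beta_i=\frac{h_k-h_{k-1}}{s_i}.$$

The parameters $\xi_i\in[1,13]$ will be chosen separately for each level. With $\gamma_i=(2\beta_i-\alpha_i)/3$ we have

$$\omega_k\le\beta_i\le\alpha_i\le4\omega_k,\qquad\omega_k/3\le\gamma_i\le h_k/(3s_i). \tag{5.3}$$

Level $k$ works in periods of length $\tau_k$. Since $s_2-s_1=\tau_{k-1}$, we can align the periods so that those of level $k-1$ end exactly at the times $s_1,s_2$ of the periods of level $k$. In each period, level $k$ is to move as follows.

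**Fall:** All six nodes start at $h_k$. The nodes $b_i,c_i$ fall freely and reach $h_{k-1}$ at time $s_i$. The node $a_i$ reaches $-h_{k-1}$ at time $s_i$. It falls freely, except that for $k\ge1$ it is slowed near the end by lifting level $k-1$.

**Rebound:** From time $s_i$ on, $v_{a_i}=-v_{b_i}=-v_{c_i}$ rises at speed $\gamma_i$. This satisfies (5.1) with the multiplier $\beta_i-\gamma_i>0$ on both edges.

**Lift:** During the last $\tau_k/200$ time units, an $a$-node of level $k+1$ finishes its fall and brings all six nodes back to $h_k$.

Thus every level restarts the level below it twice per period.

**Lemma 5.1:** *The parameters $\xi_i$ can be chosen so that there is a $G$-motion of this form.*

(Proof) In level 0 take $\xi_i=1$. Suppose that the rates of level $k$ are fixed. Let $a$ be either $a$-node of level $k+1$, with parameter $\xi$ and rate $\alpha$. Call $\varphi=-v_a$ the *floor*, since the nodes of level $k$ must stay above it.

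In free fall the floor would end the lift at $\xi h_k$. So it begins the lift at

$$\xi h_k-\alpha\tau_k/200\le13h_k-25h_k<-h_k. \tag{5.4}$$

If the rebound of level $k$ continued through the lift, (5.3) would keep $v_{a_i}$ in $[h_k/20,\,2h_k/3]$. A node of level $k$ loses at most $h_k/50$ by falling freely during the lift.

For any $\xi\in[1,13]$, define the lift as follows. The floor picks up each node that it meets. While carrying a set $R$ it has speed

$$\varphi'=\frac{\alpha-\rho(R)}{1+|R|}\ge\frac{5000-24}{7}\,\omega_k>4\omega_k .$$

Each triple continues its rebound until $b_i,c_i$, which are below $a_i$, are picked up. Then $a_i$ falls freely until it too is picked up. This is a $G$-motion on these seven nodes. Indeed, the edge from $a$ to $j\in R$ has multiplier $\varphi'+\rho_j$, and $v_{a_i}+v_{b_i}=v_{a_i}+v_{c_i}$ increases once $b_i,c_i$ are carried.

Let $\varphi^*$ be the final height of the floor. By (2.2) it is continuous in $\xi$. Integrating (5.1) gives

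$$\xi h_k=\varphi^*+\sum_{j\in R}(\varphi^*-z_j),$$

where $R$ is the final carried set and $z_j$ is the height that $j$ would have reached by falling freely from the moment it was picked up. We have $-h_k\le z_j\le\varphi^*$. Hence $\varphi^*\le h_k$ for $\xi=1$, and $\varphi^*\ge h_k$ for $\xi=13$. Choose $\xi$ with $\varphi^*=h_k$. All six nodes are then carried at the end, since a node that is not carried stays at or below $2h_k/3$. This fixes the rates of level $k+1$.

It remains to check the inequalities $v_i+v_j\ge0$ at the times not covered above, when the multipliers are zero. Within level $k$, during the fall we have $v_{a_i}\ge-h_{k-1}$ and $v_{b_i}=v_{c_i}\ge h_{k-1}$.

Now consider the edges from $a$ to level $k$. The nodes of level $k$ stay in $[-h_k,h_k]$ and never descend faster than $4\omega_k$.

- While $a$ falls and has not begun to lift, $v_a>h_k$ by (5.4).
- During its rebound, $a$ rises at speed at least $\omega_{k+1}/3>4\omega_k$, so the inequalities persist.
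- During the lift of its own level, $v_a\ge(1/20-1/50)h_{k+1}>h_k$. □

**Theorem 5.2:** *For every $L\ge3$ there are a transversal matroid on $n=12(L+1)$ elements, with base polytope $B$, a rational point $q$, and a separating supporting-hyperplane of $B-q$ with rational normal $C$, from which the dual algorithm makes at least $2^L$ rotations. Each component of $q$ and $C$ has $O(n)$ bits.*

(Proof) Let $V$ consist of levels $0,\dots,L$. Restrict the motion of Lemma 5.1 to $V$ and to the first $T=5\cdot2^L$ time units of a period of level $L$. This level is not lifted during that time, so we obtain a $G$-motion on $V$ over $[0,T]$. The node $b_1$ of level 0 takes the values $1$ and $10^{-4}$ alternately, at no fewer than $2\lfloor T/6\rfloor\ge2^L+2$ times.

The matroid has elements $i^+$ and $i^-$ for $i\in V$. Its bases are the sets that can be matched perfectly to a set of slots indexed by $V$. Slot $i$ accepts $i^-$, and it accepts $j^+$ for each neighbor $j$ of $i$.

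Put $\varepsilon=1/(8\omega_L)$ and

$$u_{i^\pm}(t)=1+\varepsilon h_L+2t\pm\varepsilon v_i(t),\qquad q_{i^+}=\varepsilon\rho_i-2,\qquad q_{i^-}=-1-\varepsilon\rho_i .$$

All speeds and rates in $V$ are at most $4\omega_L$, so (5.1) gives $\varepsilon\sum_j\mu_{ij}\le1$. Let slot $i$ assign the amount $\varepsilon\mu_{ij}$ to each $j^+$ and the rest of its unit to $i^-$. Let $x$ be the vector of the amounts received by the elements.

This is a fractional bipartite matching that saturates all slots, so $x\in B$. By (5.2), every slot uses only those of its acceptable elements that have the least value of $u$. Hence $x$ minimizes $u^\top x$ on $B$. By (5.1), $u'=x-q$. Thus $u$ is a trajectory for $B-q$ on $[0,T]$.

Now replace $q$ by a rational vector within distance $\varepsilon/(8T)$, and take a rational $C$ within distance $\varepsilon/8$ of $u(0)$. This needs $O(L)$ bits per component. Both $C$ and $B-q$ lie in the positive orthant, so the initial hyperplane separates.

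By (2.2), the trajectory $\tilde u$ of the resulting run stays within $\varepsilon/4$ of $u$ on $[0,T]$. For the node $i=b_1$ of level 0, the function

$$(\tilde u_{i^+}(t)-1-\varepsilon h_L-2t)/\varepsilon$$

is therefore alternately above and below $1/2$ at $2^L+2$ times. It has at least $2^L$ breakpoints, and Lemma 2.1 applies. □

Theorem 5.2 shows that the exponential behavior anticipated at the end of [7] occurs already for projection onto a matroid polytope. Theorem 4.2 is exact for rotations only. For the total number of major cycles it is a lower bound, and we have not determined that worst case.
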